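# High-Entropy Policies in Dec-POMDPs Are Unique but Can Be Exponentially Fragile

Claude

*Autonomous unpublished manuscript*

## Abstract

Forkel et al. proved that with a large enough entropy coefficient $\alpha$, exact policy gradient flow in a Dec-POMDP has a unique limit, and that this limit respects every symmetry. We determine how far this guarantee survives inexact training. We construct a two-agent Dec-POMDP with 16 states in which the greedified limit has no ties and is optimal among symmetry-equivariant policies. Yet for every large $\alpha$, an error $\delta$ in a single entry of the critic grows, within an episode, into a convention that fails in cross-play. For small $\delta$ and a fixed discount factor below one, this takes $\Theta(\alpha\log(1/\delta))$ rounds with greedification and $\Theta(\alpha^2\log(1/\delta))$ rounds without it. We prove that no Dec-POMDP amplifies errors at a faster order. We also show that over horizon $T$, the worst-case number of samples needed to learn the high-entropy policy is $\exp(\Theta(T/\alpha^2))$ up to polynomial factors, although the entropy threshold does not grow with $T$. The lower bound holds for every algorithm and parametrization.

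## 1 Introduction

Agents trained in self-play (SP) often settle on arbitrary conventions, which fail in cross-play (XP) with agents from another training run. A standard illustration is a lever game [2], such as
$$\begin{bmatrix}2&-2&1/2\\-2&2&1/2\\1/2&1/2&1\end{bmatrix}.\tag{1}$$
Agreeing on either of the first two actions earns $2$, but two runs that choose differently earn $-2$ together. The third action earns $1$ and needs no agreement.

Forkel, Ruhdorfer, Beukman, Bulling and Foerster [1] proposed a simple remedy: train with a high entropy coefficient, then act greedily. They proved that above a finite *entropy threshold*, the tabular policy gradient flow reaches the same symmetry-equivariant policy from every initialization. Their theorem assumes exact gradients, and they observed experimentally that biased advantage estimates can bring symmetry-breaking back [1, Appendix E]. This raises the question of how accurate training has to be. We show that the required accuracy can be exponential in the horizon.

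**Our lower bounds:** We add to the repeated game (1) one private bit per agent and one publicly visible action. If Alice's behaviour reveals a little about her bit, then Bob's behaviour starts to reveal a little about his, which makes Alice's more revealing. Entropy slows this feedback but does not stop it. The stationary policy stays unique, and an arbitrarily small error decides which convention it eventually plays (Theorem 3.1). As a result, every learner needs exponentially many samples to find that policy (Theorem 3.3).

**Our upper bounds:** For discounted Dec-POMDPs we give an explicit entropy threshold that is independent of the horizon. Above it, errors grow by at most $\exp(O(t/\alpha))$ on any history of length $t$, and by at most $\exp(O(t/\alpha^2))$ on average (Theorem 3.2). Our example attains both rates.

## 2 Background

**Dec-POMDPs:** We use the model of [1]. It has $n$ agents, finite state and joint action spaces $\mathcal S$ and $\mathcal A$, an initial distribution $b_0$, a transition kernel $\mathcal T$, and rounds $t=0,\dots,T-1$. Observations are functions of the state. The reward $r_t$ is a function of $(s_t,a_t,s_{t+1})$. Agent $i$ acts on its action-observation history (AOH) $\tau^i_t$, and $\tau_t$ denotes the full state-action history.

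We assume $|r_t|\le R$ and that each agent has at most $A$ legal actions. The discount factor is $\gamma\in(0,1]$, and $H:=1/(1-\gamma)\in(1,\infty]$.

**Cross-play and symmetries:** We write $J^t_{\rm SP}(\pi):=\mathbb E_\pi[r_t]$. We write $J^t_{\rm XP}(\pi_1,\dots,\pi_n)$ for the expected reward in round $t$ when a uniformly random permutation assigns the $n$ joint policies to the $n$ agents. The returns $J_{\rm SP}$ and $J_{\rm XP}$ are the discounted sums of these quantities.

A symmetry $\phi$ is a relabelling of states, local actions and local observations that preserves the Dec-POMDP. It maps $\pi$ to a relabelled policy $\phi(\pi)$. A policy fixed by all symmetries is *symmetry-equivariant*.

**Entropy regularized policy gradients with an inexact critic:** Policies are tabular softmax policies $\pi_\theta$ whose logits sum to zero at each AOH. For an AOH $\tau$ of agent $i$ in round $t$, let
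$$Q_\theta(a|\tau):=\mathbb E_{\pi_\theta}\Big[\sum_{s\ge t}\gamma^{s-t}r_s\,\Big|\,\tau^i_t=\tau,\ a^i_t=a\Big].$$
A *critic error* is a table $e(a|\tau)$ added to these values. It defines a vector field $F^e$ whose block at $\tau$ is
$$F^e_\tau(\theta)=\gamma^t\Pr\nolimits_{\pi_\theta}(\tau)\,\big(\operatorname{Diag}(p)-pp^{\top}\big)\big(Q_\theta+e-\alpha\theta\big)(\cdot|\tau),\qquad p=\pi_\theta(\cdot|\tau).$$
The field $F^0$ is the entropy regularized policy gradient of [1]. The zeros of $F^e$ are the solutions of
$$\alpha\theta(\cdot|\tau)=Q_\theta(\cdot|\tau)+e(\cdot|\tau)+\mathrm{const}(\tau)\quad\text{for all }\tau.\tag{2}$$
Brouwer's theorem shows that a zero exists. When it is unique, we denote it by $\theta^e$ and its policy by $\pi^e$. The *high-entropy policy* $\pi^*$ is the case $e=0$.

By [1, Theorem 3.1], for each Dec-POMDP and all large $\alpha$, the field $F^0$ has a unique zero and its flow converges to it. By [1, Lemma A.2], a unique zero of $F^0$ always gives a symmetry-equivariant policy.

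**Greedification:** The greedification $\hat\pi$ plays uniformly among the most likely actions of $\pi$. The *margin* at an AOH is $\alpha$ times the gap between its two largest logits. By (2), this is a gap between critic values. We write $\operatorname{osc}:=\max-\min$.

## 3 Why a unique policy can still turn into a convention

**The parity lever game:** Alice and Bob privately observe independent bits $X,Y\in\{\pm1\}$, which stay fixed during the episode. In the game $\mathcal G(\nu)$, where $|\nu|<1$, we have $\mathbb EX=\nu$ and $\mathbb EY=0$. In each round, each agent chooses from $\{+,-,\mathsf{safe},\mathsf{bet}\}$. Afterwards both see only who bet. The state consists of the two bits and the two latest bet indicators (initially zero), so there are 16 states.

Let $\ell(\pm)=\pm1$ and $\ell(\mathsf{safe})=\ell(\mathsf{bet})=0$. The reward, which the agents do not observe, is
$$r=2\ell(a^1)\ell(a^2)+f(a^1,X,Y)+f(a^2,Y,X)\in[-4,4],$$
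where
$$f(\pm,X,Y)=\pm Y,\qquad f(\mathsf{safe},X,Y)=\tfrac12,\qquad f(\mathsf{bet},X,Y)=-1-XY.$$
Averaged over fair bits, the first three actions give the matrix (1). The game $\mathcal G(0)$ has a symmetry $\phi$ that negates both bits and swaps both agents' levers $+$ and $-$.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for all $T$, all $\gamma\in(0,1]$, all $\alpha\ge C\sqrt{\min(T,H)}$ and all $\delta\in(0,1]$. In $\mathcal G(0)$, let $e$ equal $-\delta$ for Alice's action $\mathsf{bet}$ in round $0$ when $X=1$, and zero elsewhere.*

*(a) The fields $F^0$ and $F^e$ have unique zeros, and so does $F^0$ in every $\mathcal G(\nu)$. In $\mathcal G(0)$, the policy $\hat\pi^*$ plays $\mathsf{safe}$ with margin $1/2$ at every AOH. It earns $1$ per round, which is optimal among symmetry-equivariant policies.*

*(b) In every round $t\ge C\alpha\log(\alpha/\delta)$, both agents of $\hat\pi^e$ play $+$ with margin at least $1/5$, and*
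$$J^t_{\rm SP}(\hat\pi^e)=2,\qquad J^t_{\rm XP}(\hat\pi^e,\phi(\hat\pi^e))=-2.$$

*(c) In every round $t\ge C\alpha^2\log(\alpha/\delta)$,*
$$J^t_{\rm SP}(\pi^e)-J^t_{\rm XP}(\pi^e,\phi(\pi^e))\ge2/\alpha .$$

*(d) Suppose two independent runs each observe an odd number $N$ of episodes of $\mathcal G(0)$. Each forms the estimate $\hat\nu=(X_1+\dots+X_N)/(N+2)$ and outputs the exact greedified high-entropy policy of $\mathcal G(\hat\nu)$. Then in every round $t\ge C\alpha\log(2N)$ of $\mathcal G(0)$, both runs have SP reward $2$, and their XP reward is $2$ or $-2$ with equal probability.*

We prove this in Appendix A. The policy $\phi(\pi^e)$ is the one obtained when the same error occurs at $X=-1$. The gap in (c) has the largest possible order, since these non-greedy policies are within $O(1/\alpha)$ of uniform at each AOH. Part (d) shows that ordinary sampling noise suffices.

**Undiscounted returns:** Take $\gamma=1$, $\alpha=C\sqrt T$ and $\delta=\exp(-T^{1/3})$. The exact greedified policy has SP and XP return $T$. With one critic entry changed by $\delta$, part (b) gives SP return $(2-o(1))T$ and XP return $-(2-o(1))T$.

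**Errors cannot grow faster:** We prove the following in Appendix B.

**Theorem 3.2.** *Consider any Dec-POMDP with $\gamma<1$ and any horizon. Let $\alpha\ge24nARH^2$ and $\delta\le R$, and set*
$$\mu_1:=\frac{12nRH}{\alpha},\qquad\mu_2:=\frac{24nR^2H^2}{\alpha^2}.$$
*For all critic errors $e,e_1,\dots,e_n$ with entries in $[-\delta,\delta]$:*

*(a) $F^e$ has a unique zero, and its flow converges to it from every initialization.*

*(b) At every AOH of round $t$, we have $\alpha\operatorname{osc}(\theta^e-\theta^0)\le4n\delta\exp(\mu_1t)$. In particular, $\hat\pi^e$ and $\hat\pi^*$ agree wherever the margin of $\pi^*$ exceeds this bound.*

*(c) $\big|J^t_{\rm XP}(\pi^{e_1},\dots,\pi^{e_n})-J^t_{\rm SP}(\pi^*)\big|\le\sqrt n\,\delta\exp(\mu_2t/2)$.*

*(d) If each agent's AOH determines the AOHs of all other agents, then (b) holds with $\mu_1$ replaced by $0$.*

Fix $\gamma<1$, let $\alpha$ be large, and let $\delta\le\alpha^{-2}$. Theorems 3.1 and 3.2 then show that, for long enough horizons, the convention appears at round $\Theta(\alpha\log(1/\delta))$ with greedification and at round $\Theta(\alpha^2\log(1/\delta))$ without it. Theorem 3.2(d) shows that the amplification requires private information.

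**Why greedification speeds it up:** While the beliefs are weak, each observation changes them by a relative amount of order $1/\alpha$. Under the trained policy these changes form a martingale, so they need $\alpha^2$ rounds to accumulate. Greedified agents never bet, but they still interpret the absence of a bet as they did in training. The changes then all point the same way and accumulate in $\alpha$ rounds.

**The cost of learning the high-entropy policy:** A *learner* knows everything except $b_0$ and $\mathcal T$. It adaptively draws $N$ samples from $b_0$ or from any $\mathcal T(\cdot|s,a)$, and it sees the full states. We prove the following in Appendix C.

**Theorem 3.3.** *There is an absolute constant $C$ such that (a) and (b) hold whenever $\alpha\ge C\sqrt{\min(T,H)}$.*

*(a) Let $T\ge C\alpha$. For some $\nu$, the greedified high-entropy policies of $\mathcal G(0)$ and $\mathcal G(\nu)$ play different joint actions in the last round, with margins at least $1/5$. A learner that names this action with probability at least $2/3$ in both games needs $N\ge\frac29\exp(T/(C\alpha))$.*

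*(b) Call a policy accurate if its trajectory distribution is within total variation $1/4$ of that of $\pi^*$. Let $T\ge C\alpha^2$. A learner that outputs an accurate policy with probability at least $2/3$ in every $\mathcal G(\nu)$ needs $N\ge\frac29\exp(T/(C\alpha^2))$.*

*(c) Under the hypotheses of Theorem 3.2, $O(|\mathcal S|^3|\mathcal A|^2\mu_2^{-1}\exp(\mu_2T))$ samples suffice to output an accurate policy with probability at least $2/3$.*

**Limitations:** For $\gamma<1$, summing Theorem 3.2(c) shows that the *discounted* non-greedy XP return moves by only $O(\sqrt nH\delta)$. In that regime our lower bounds concern per-round rewards and undiscounted scores, such as the Hanabi scores reported in [1]. Outside the range of Theorem 3.2, including $\gamma=1$, we prove uniqueness of the zero but not convergence of the flow. Our bounds match in $\alpha$, $T$ and $\delta$, but not in $H$ or $n$. Theorem 3.3 concerns learning this particular policy and does not rule out other ways to coordinate.

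## 4 Related Work

The closest work is [1]. Its examples show that the exact high-entropy policy can be suboptimal among equivariant policies. In our game its greedification is optimal among them, and the obstacle is stability. Zeros of $F^0$ are logit agent quantal response equilibria [3]. More recently, [4] gave a sharp spectral condition for uniqueness in affine logit systems. The authors of [5] proved finite-sample global convergence under strong entropy regularization for networked agents whose policies depend on the current local state. Theorem 3.3 limits any extension of such guarantees to history-dependent policies.

The parity example is classical in the study of information aggregation, where it shows that agents can exchange opinions without learning anything [6, 7]. The authors of [8] showed that arbitrarily small misperceptions can change the long-run outcome of social learning. Our contribution is to show this kind of fragility for forward-looking teammates above the entropy threshold, and to determine its rate. The effect of covariate shift on independently trained belief models is studied in [9]. Our analysis of the game uses public beliefs [10], with one fixed-point equation per round as in [11].

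## 5 Conclusion

A high entropy coefficient makes the stationary policy unique, but training runs that are almost exact can still disagree. In discounted Dec-POMDPs, a coefficient independent of $T$ guarantees uniqueness. Guaranteeing agreement in every round at accuracy $\delta$ requires, up to logarithmic factors in $T$, a coefficient of order $T/\log(1/\delta)$ with greedification and $\sqrt{T/\log(1/\delta)}$ without it. This suggests measuring the SP–XP gap as a function of the round, in addition to its total.

## References

[1] J. Forkel, C. Ruhdorfer, M. Beukman, A. Bulling, J. Foerster. High entropy regularization leads to symmetry-equivariant policies in Dec-POMDPs. arXiv:2511.22581.

[2] H. Hu, A. Lerer, A. Peysakhovich, J. Foerster. "Other-Play" for zero-shot coordination. ICML, 2020.

[3] R. McKelvey, T. Palfrey. Quantal response equilibria for extensive form games. *Experimental Economics*, 1998.

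[4] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.

[5] Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072.

[6] J. Geanakoplos, H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.

[7] J. Feigenbaum, L. Fortnow, D. Pennock, R. Sami. Computation in a distributed information market. *Theoretical Computer Science*, 2005.

[8] M. Frick, R. Iijima, Y. Ishii. Misinterpreting others and the fragility of social learning. *Econometrica*, 2020.

[9] B. Cui, H. Hu, A. Lupu, S. Sokota, J. Foerster. Off-team learning. NeurIPS, 2022.

[10] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control*, 2013.

[11] D. Vasal, A. Sinha, A. Anastasopoulos. A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information. *IEEE Transactions on Automatic Control*, 2019.

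## A Proof of Theorem 3.1

Put $\epsilon:=1/\alpha$ and $\beta:=\epsilon+\epsilon^2\min(T,H)$. Since $\beta\le2/C$, we may assume that $\beta$ is smaller than any given absolute constant. All implied constants are absolute. We work in $\mathcal G(\nu)$ with the error $e$ of the theorem, and we also allow $\delta=0$.

Let $c=(c^1,c^2)\in\{0,1\}^2$ indicate who bets in a round. The *public history* $h$ is the sequence of past indicators. It is *silent* if nobody has bet. Given a policy, define
$$x=\mathbb E[X|h]=\tanh u,\qquad y=\mathbb E[Y|h]=\tanh v,\qquad z=(u,v).$$
We need three auxiliary lemmas.

**Lemma A.1.** *$F^e$ has a unique zero. Its logits depend only on the agent's own bit and on $h$. Put $k_0=1/4$ and $k_1=-3/4$. At a public history $h$ in round $t$,*
$$\alpha\theta^1(a|X,h)=f(a,X,y)+e(a|X,h)+O(\beta)+\mathrm{const}(X,h),\tag{3}$$
$$u(hc)-u(h)=\epsilon k_{c^1}\big(y+\tfrac\delta2\mathbf 1_{t=0}\big)(1+O(\beta)).\tag{4}$$
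*The same holds for Bob with the roles exchanged and without the terms in $e$ and $\delta$.*

*Proof.* **Step 1: public beliefs.** Under any policy, the probability of a pair of AOHs compatible with $h$ is a product of one factor for each agent. So the two AOHs are independent given $h$.

Suppose that the logits of a zero depend only on the own bit and $h$ in all rounds after $t$. By this independence, so do its $Q$-values in round $t$, and by (2) so do its logits in round $t$. By backward induction, every zero has this form.

Let $\vartheta=(\vartheta^1_+,\vartheta^1_-,\vartheta^2_+,\vartheta^2_-)$ be the logits at $h$, indexed by agent and own bit. Let $\Lambda_1$ and $\Lambda_0$ be the log-probabilities of betting and of not betting, as functions of one logit vector. Bayes' rule gives
$$z(hc)=z(h)+B_c(\vartheta),\qquad B_c(\vartheta):=\tfrac12\big(\Lambda_{c^i}(\vartheta^i_+)-\Lambda_{c^i}(\vartheta^i_-)\big)_{i=1,2}.$$
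The maps $B_c$ vanish at $0$ and have bounded first and second derivatives. Let $\bar p_c\ge1/16$ be the law of $c$ under uniform play. Direct differentiation gives
$$\sum_c\bar p_c\,DB_c(0)=0,\qquad\partial_{\mathsf{bet}}\Lambda_j(0)=-k_j.\tag{5}$$

We prove the following by induction on $m<T$. There is a $C^1$ map $V_m:\mathbb R^2\to\mathbb R^4$ such that, for every zero, the expected discounted remaining reward given $(X,Y,h)$ with $m$ rounds left is $V_m(z(h))_{XY}$. Moreover, in the Frobenius norm,
$$\sup\|DV_m\|\le C_2\epsilon\sum_{j<m}\gamma^j\tag{6}$$
for an absolute constant $C_2$.

We start with $V_0=0$. For the inductive step, put $U=\gamma V_{m-1}$ and $L=\sup\|DU\|$, so that $\epsilon L\le C_2\beta$. The constants in Steps 2 and 3 do not depend on $C_2$ as long as $\epsilon L$ is below a small absolute constant. We can therefore fix $C_2$ first and $C$ afterwards.

**Step 2: one round has a unique solution.** Put
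$$\Delta_c(\vartheta,z)=U(z+B_c(\vartheta))-U(z+B_{00}(\vartheta)).$$
Subtracting $U(z+B_{00})$ from all continuation values changes each $Q(\cdot|\tau)$ by a constant. So (2) at $h$ reads
$$\vartheta=\epsilon\,\mathcal Q(\vartheta,z,\Delta(\vartheta,z)),\tag{7}$$
where $\mathcal Q$ averages $r+(\Delta_c)_{XY}$ over the partner's bit and action and then centers each block. The map $\mathcal Q$ and its partial derivatives in $\vartheta$ and $z$ are $O(1+|\Delta|)$. Its partial derivative in $\Delta$ is $O(1)$.

Since $|\Delta|=O(L|\vartheta|)$, the right side of (7) has norm at most $C_0\epsilon(1+L|\vartheta|)$ for an absolute $C_0$. Hence all solutions lie in the ball $|\vartheta|\le2C_0\epsilon$, and this ball is mapped into itself. On the ball, $|\Delta|=O(1)$ and the map is $O(\epsilon+\epsilon L)$-Lipschitz in $\vartheta$. So (7) has a unique solution $\vartheta(z)=O(\epsilon)$, which is $C^1$ by the implicit function theorem.

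In round $0$, the error $e$ adds a bounded constant to $\mathcal Q$, and the same argument applies.

**Step 3: the derivative bound.** Dots denote total derivatives in $z$. Put
$$D_c=DU(z+B_c),\qquad\bar D=\sum_c\bar p_cD_c,\qquad\sigma^2=\sum_c\bar p_c\|D_c-\bar D\|^2.$$
Then $D_c=\bar D+O(\sigma)$, so $\dot\Delta=O(\sigma+L\|\dot\vartheta\|)$. Differentiating (7) gives $\|\dot\vartheta\|=O(\epsilon)\big(1+\sigma+(1+L)\|\dot\vartheta\|\big)$, and therefore
$$\|\dot\vartheta\|=O(\epsilon(1+\sigma)).$$

Fix $(X,Y)$ and consider only that coordinate of $V_m$. Let $\bar r(\vartheta)$ be the expected current reward and $p_c(\vartheta)=\bar p_c+O(\epsilon)$ the law of $c$. We have $V_m=\bar r+\sum_cp_cU(z+B_c)$. Since $\sum_c\dot p_c=0$,
$$DV_m=\dot{\bar r}+\sum_c\dot p_c\Delta_c+\sum_cp_cD_c+\sum_cp_cD_c\dot B_c.$$
The first two terms are $O(\|\dot\vartheta\|)$. The third is $\bar D+O(\epsilon\sigma)$. By (5), $\sum_cp_c\dot B_c=O(\epsilon\|\dot\vartheta\|)$, so the fourth is $O((\epsilon L+\sigma)\|\dot\vartheta\|)$. Combining the four coordinates, we obtain
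$$\|DV_m-\bar D\|\le C_2\epsilon(1+\sigma^2),$$
and this defines $C_2$.

If $L>0$, then $\|\bar D\|^2\le L^2-\sigma^2$ gives $\|\bar D\|\le L-\sigma^2/(2L)$. We may assume $2C_2\epsilon L\le1$, so the terms in $\sigma^2$ have nonpositive sum and $\|DV_m\|\le L+C_2\epsilon$. If $L=0$, then $\bar D=0$ and $\sigma=0$, and the same bound holds. This proves (6).

Step 2 now determines the logits at every $h$ from $z(h)$, starting with the prior. Hence the zero is unique.

**Step 4: the formulas.** Alice's action affects the future only through $c^1$. So, up to a constant,
$$\alpha\vartheta^1_X(a)=f(a,X,y)+e(a|X,h)+2\ell(a)\,\mathbb E[\ell(a^2)|h]+b_X\mathbf 1_{a=\mathsf{bet}},$$
where $b_X$ is an average of $U(z+B_{(1,c^2)})_{XY}-U(z+B_{(0,c^2)})_{XY}$. Thus $b_X=O(L|\vartheta^1_+-\vartheta^1_-|)=O(\beta)$. Also $\mathbb E[\ell(a^2)|h]=O(\epsilon)$, which proves (3).

Subtracting the equations for $X=\pm1$ shows that $\vartheta^1_+-\vartheta^1_-$ equals $s\mathbf 1_{\mathsf{bet}}$ up to a constant, where
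$$s=-2\epsilon\big(y+\tfrac\delta2\mathbf 1_{t=0}\big)+O(\epsilon L|s|).$$
By (5) and the mean value theorem, $u(hc)-u(h)=\frac s2(-k_{c^1}+O(\epsilon))$. This proves (4). ∎

In the next two lemmas we start from a public history $h$ in round $t_0$, where $t_0\ge1$ or $\delta=0$. We assume $x_{t_0}\ne0$ and $y_{t_0}=0$. We write $C_1$ for a sufficiently large absolute constant.

**Lemma A.2.** *Betting is never greedy. Along the silent continuation of $h$, in every round $t\ge t_0+C_1\alpha\log(2/|x_{t_0}|)$, both agents' greedy action is the lever $\operatorname{sgn}x_{t_0}$, with margin at least $1/5$.*

*Proof.* The first claim follows from (3), because $f(\mathsf{bet},X,y)\le0$ and $e\le0$, while $\mathsf{safe}$ is worth $1/2$.

For the second claim, assume $x_{t_0}>0$; the other case is identical with signs reversed. By (4), $u$ and $v$ stay nonnegative along the silent continuation, and
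$$u_{t+1}\ge u_t+\tfrac\epsilon5\tanh v_t,\qquad v_{t+1}\ge v_t+\tfrac\epsilon5\tanh u_t.$$
We have $\tanh u+\tanh v\ge\tanh(u+v)\ge\frac34\min(u+v,1)$. So $u+v$ reaches $2$ within $O(\alpha\log(2/|x_{t_0}|))$ rounds. One coordinate is then at least $1$, and the other grows by at least $3\epsilon/20$ per round.

After $O(\alpha)$ further rounds, both coordinates remain at least $1$, so $x,y\ge3/4$. By (3), the lever $+$ then has margin at least $1/4-O(\beta)\ge1/5$. ∎

**Lemma A.3.** *Let $G=\sqrt{1-x^2}+\sqrt{1-y^2}$. Under the non-greedy policy, for $t_0\le t\le T$,*
$$\mathbb E[G_t\mid h]\le C_1|x_{t_0}|^{-1/2}\exp\big(-(t-t_0)/(C_1\alpha^2)\big).$$

*Proof.* We condition on the current public history and mark next-round values with a prime. Let $\rho=\max(|x|,|y|)$.

The increments $x'-x$ and $y'-y$ have mean zero by the tower property. They are independent, being functions of $c^1$ and $c^2$ respectively. By (4),
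$$x'-x=\epsilon k_{c^1}y(1-x^2)(1+O(\beta)).$$
Since $\Pr(c^1=1)=1/4+O(\epsilon)$, this gives
$$\mathbb E(x'-x)^2=\tfrac3{16}\epsilon^2y^2(1-x^2)^2(1+O(\beta)),\tag{8}$$
and symmetrically for $y$. Both increments are $O(\epsilon\rho)$, so the process never reaches the origin.

*Drift of $G$.* Suppose $|y|=\rho$; the other case is symmetric. Then $\sqrt{1-x^2}\ge G/2$. Between $x$ and $x'$, the quantity $1-x^2$ changes by a factor $1+O(\epsilon)$. By Taylor's theorem and (8), $\sqrt{1-x^2}$ decreases in expectation by at least $\epsilon^2\rho^2\sqrt{1-x^2}/18$. The other summand does not increase in expectation, by concavity. Hence
$$\mathbb EG'\le(1-\epsilon^2\rho^2/36)\,G.\tag{9}$$

*Drift near the origin.* Let $W=x^4+x^2y^2+y^4$ and $\psi=W^{-1/8}$. Let $\mathcal L=y^2\partial_x^2+x^2\partial_y^2$ and $s=x^2y^2/W\in[0,1/3]$. Direct computation gives
$$\frac{\mathcal LW}W=2+22s,\qquad\frac{y^2W_x^2+x^2W_y^2}{W^2}=20s+12s^2.$$
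Therefore
$$\mathcal L\psi=-\frac\psi8\Big(2-\frac s2-\frac{27}2s^2\Big)\le-\frac\psi{24}.$$
By homogeneity, the derivatives of $\psi$ of order $j\le3$ are $O(\psi\rho^{-j})$. Taylor's theorem and (8) give
$$\mathbb E\psi'-\psi=\tfrac3{32}\epsilon^2\big(\mathcal L\psi+O((\beta+\rho^2)\psi)\big).$$
So there is an absolute $\rho_0\in(0,1/4]$ such that $\mathbb E\psi'\le(1-\epsilon^2/600)\psi$ whenever $\rho\le\rho_0$.

*Combining the two.* Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ for $\rho\le1/2$ and $0$ for $\rho\ge2/3$. Put $\Psi=\chi\psi+MG$, where $M\ge1$ is an absolute constant chosen below.

- If $\rho\le\rho_0$, then $\psi\ge1$ and so $\Psi\le(1+2M)\psi$. The drift of $\Psi$ is at most $-\epsilon^2\psi/600$.
- If $\rho_0<\rho\le3/4$, then $G\ge1$ and $\Psi$ is bounded. The drift of $\chi\psi$ is $O(\epsilon^2)$. By (9), a large $M$ makes the drift of $\Psi$ at most $-\epsilon^2$.
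- If $\rho>3/4$, then $\chi\psi$ vanishes before and after the step. By (9), the drift is at most $-\epsilon^2\Psi/64$.

In all cases $\mathbb E\Psi'\le(1-\epsilon^2/C_1)\Psi$. Iterating and using $G\le\Psi=O(\rho^{-1/2})$ proves the lemma. ∎

*Proof of Theorem 3.1.* Split the reward into the part
$$r_{\rm odd}=2\ell(a^1)\ell(a^2)+\ell(a^1)Y+\ell(a^2)X-XY(c^1+c^2)$$
and a remainder. The remainder is half the number of safe actions minus the number of bets, so it is at most $1$.

In $\mathcal G(0)$, replacing one agent's policy by its image under $\phi$ transforms the trajectory law by negating that agent's bit and levers. This negates $r_{\rm odd}$ and preserves the remainder. So for every $\pi$,
$$J^t_{\rm SP}(\pi)-J^t_{\rm XP}(\pi,\phi(\pi))=2\,\mathbb E_\pi[r_{{\rm odd},t}].\tag{10}$$

(a) Uniqueness is Lemma A.1. Consider the policy with logits $(0,0,\frac12,-1)/\alpha$, up to centering, at every AOH. Under it, the beliefs stay at zero, $\mathbb E\ell=0$, and actions do not affect later rewards. It therefore solves (2) and equals $\pi^*$. By (10), an equivariant policy has $\mathbb Er_{\rm odd}=0$ and earns at most $1$ per round.

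(b) By (4), after any first round we have $y_1=0$ and $|x_1|\ge\epsilon\delta/10$. After a silent first round, $x_1>0$. Neither $\hat\pi^e$ nor $\phi(\hat\pi^e)$ ever bets, so the public history is silent in both SP and XP. Lemma A.2 shows that in the stated rounds the first policy plays $+$, and hence the second plays $-$. Since the bits have mean zero, the expected rewards are $2$ and $-2$.

(c) For $t\ge1$, expanding the softmax in (3) gives
$$\mathbb E[\ell(a^1)|X,h]=\tfrac\epsilon2y+O(\epsilon\beta),\qquad\Pr(c^1=1|X,h)=\tfrac14-\tfrac{7\epsilon}{32}-\tfrac{3\epsilon}{16}Xy+O(\epsilon\beta),$$
and symmetrically for Bob. We have $\mathbb E[Yy]=\mathbb Ey^2$, $\mathbb E[XY]=0$ and $\mathbb E[\ell(a^1)\ell(a^2)]=O(\epsilon^2)$. So (10) equals
$$\tfrac{11}8\epsilon\,\mathbb E[x_t^2+y_t^2]+O(\epsilon\beta).$$
Lemma A.3 with $t_0=1$ gives $\mathbb EG_t\le1/10$ in the stated rounds. Since $x^2+y^2\ge2-G$, the gap is at least $2\epsilon$.

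(d) Since $N$ is odd, $|\hat\nu|\ge1/(N+2)$ and the sign of $\hat\nu$ is uniform. Apply Lemma A.2 to $\mathcal G(\hat\nu)$ with $t_0=0$ and $\delta=0$. In the stated rounds, each run plays the lever $\operatorname{sgn}\hat\nu$, and the two signs are independent. ∎

## B Proof of Theorem 3.2

Both growth rates come from the same inequality.

**Lemma B.1.** *Let $d_0,\dots,d_{T-1}\ge0$ and $S_t=\sum_{k\le t}d_k$. Suppose that $b\ge0$, $0<g\le1/(12H^2)$ and*
$$d_t\le b+g\sum_{s=t}^{T-1}\gamma^{s-t}S_s\quad\text{for all }t.$$
*Then, with $\mu=6gH$, we have $d_t\le2b\exp(\mu t)$ and $S_t\le(3b/\mu)\exp(\mu t)$.*

*Proof.* Let $\lambda=1+\mu$. Since $\mu\le1/(2H)$, we have $\lambda\le3/2$ and $1-\gamma\lambda\ge1/(2H)$. Put $M=\max_td_t\lambda^{-t}$. Then $S_s\le\frac{3M}{2\mu}\lambda^s$, so
$$M\le b+g\cdot\frac{3M}{2\mu}\cdot2H=b+\frac M2.$$
Hence $M\le2b$, and both bounds follow. ∎

The next lemma also allows the model to change, which we need in Appendix C.

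**Lemma B.2.** *Under the hypotheses of Theorem 3.2, let $\theta$ be a zero of $F^0$. Let $\theta'$ be a zero of $F^e$ in a Dec-POMDP that differs only in $b_0$ and $\mathcal T$. Suppose that ${\rm KL}(b_0\|b_0')\le\kappa$ and ${\rm KL}(\mathcal T(\cdot|s,a)\|\mathcal T'(\cdot|s,a))\le\kappa$ for all $(s,a)$. Let $P,P'$ be the two trajectory laws, and let $K_t$ be ${\rm KL}(P\|P')$ restricted to $\tau_{t+1}$. Then*
$$K_t\le\Big(\frac{6\kappa}{\mu_2}+\frac{\delta^2}{4R^2H^2}\Big)\exp(\mu_2t).$$

*Proof.* Fix an AOH $\tau$ of round $t$, with action distributions $p$ and $p'$. Let $\Delta Q$ be the difference of the two $Q$-functions there. By (2), $Z=\theta'-\theta$ equals $(\Delta Q+e)/\alpha$ up to a constant, so $\operatorname{osc}Z\le6RH/\alpha\le1$. Using $\exp(\zeta)\le1+\zeta+\zeta^2$ for $|\zeta|\le1$, we get
$${\rm KL}(p\|p')=\log\mathbb E_p\exp(Z-\mathbb E_pZ)\le\operatorname{Var}_pZ\le\frac2{\alpha^2}\big(\delta^2+\mathbb E_p(\Delta Q)^2\big).$$
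The Cauchy–Schwarz and Pinsker inequalities give
$$\Delta Q(a|\tau)^2\le2R^2H\sum_{s\ge t}\gamma^{s-t}\,{\rm KL}\big(P(\tau_{s+1}|\tau,a)\,\|\,P'(\tau_{s+1}|\tau,a)\big).$$
The pair $(\tau^i_t,a^i_t)$ is a function of $\tau_{s+1}$. By the chain rule, the $P$-average of the last divergence over this pair is at most $K_s$. Applying the chain rule to round $t$, with $K_{-1}=0$, now gives
$$K_t-K_{t-1}\le2\kappa+\frac{2n\delta^2}{\alpha^2}+\frac{4nR^2H}{\alpha^2}\sum_{s\ge t}\gamma^{s-t}K_s.$$
Lemma B.1 applies with $g=4nR^2H/\alpha^2$ and $\mu=\mu_2$. ∎

*Proof of Theorem 3.2.* **Uniqueness and (b).** For any $\theta,\theta'$, let
$$d_t=\sum_i\max_{\tau^i_t}\operatorname{osc}(\theta-\theta')(\cdot|\tau^i_t),\qquad S_t=\sum_{k\le t}d_k.$$
The log-likelihood ratio of the two laws of $\tau_{s+1}$ lies in $[-S_s,S_s]$. Interpolate geometrically between these laws, conditioned on an AOH and action of round $t\le s$. Along the interpolation, the derivative of the mean of $r_s$ is its covariance with the log-likelihood ratio. This is at most $RS_s$ in absolute value. Hence at every AOH of round $t$,
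$$\operatorname{osc}(Q_\theta-Q_{\theta'})\le2R\sum_{s\ge t}\gamma^{s-t}S_s.\tag{11}$$
If $\theta$ and $\theta'$ are zeros of $F^e$ and $F^{e'}$, then (2) and (11) give the hypothesis of Lemma B.1 with $b=2n\|e-e'\|_\infty/\alpha$ and $g=2nR/\alpha$. Taking $e'=e$ proves uniqueness. Taking $e'=0$ proves (b).

**(d).** Here the action probabilities of rounds before $t$ are constant on the conditioning event, so they cancel. We may then replace $S_s$ in (11) by $\sum_{k=t}^sd_k$. This gives
$$\max_td_t\le\frac{2n\delta}\alpha+\frac{2nRH^2}\alpha\max_td_t,$$
so $\max_td_t\le4n\delta/\alpha$.

**(c).** Consider a team that takes one agent from each $\pi^{e_j}$. The divergence from the law of $\pi^*$ to the law of this team is a sum of nonnegative terms, one for each agent. Each term also occurs in the divergence from $\pi^*$ to the corresponding $\pi^{e_j}$. By Lemma B.2 with $\kappa=0$, the sum up to round $t$ is at most $n\delta^2\exp(\mu_2t)/(4R^2H^2)$. Pinsker's inequality gives (c).

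**Convergence of the flow.** In one block, the flow is
$$\dot\theta=w\,(\operatorname{Diag}(p)-pp^\top)(q-\theta),$$
where $w=\alpha\gamma^t\Pr_{\pi_\theta}(\tau)$ and $q=(Q_\theta+e)/\alpha$. We have $\operatorname{osc}q\le\eta:=4RH/\alpha$.

We first bound the logits, following the idea of [1, Lemma A.1]. Centered logits satisfy $\mathbb E_p\theta\ge0$, so $\dot\theta(a)\ge wp(a)(-\eta-\theta(a))$. All logits are therefore bounded below, and by centering they are bounded above. Thus $w$ and $p(a)$ stay bounded away from zero, and $\liminf\theta(a)\ge-\eta$. It follows that $\limsup\operatorname{osc}\theta\le A\eta\le1/6$, so eventually $p(a)\ge1/(2A)$ for all $a$.

Let $\xi=\theta-\theta^e$ and $\Delta q=(Q_\theta-Q_{\theta^e})/\alpha$ in this block. Let $\sigma^2=\operatorname{Var}_p\xi$, which is eventually at least $\|\xi\|_2^2/(2A)$. By (2),
$$\langle\xi,\dot\xi\rangle=w\big(\operatorname{Cov}_p(\xi,\Delta q)-\sigma^2\big)\le-w\sigma\big(\sigma-\tfrac12\operatorname{osc}\Delta q\big).$$
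Therefore
$$\limsup\operatorname{osc}\xi\le\sqrt2\limsup\|\xi\|_2\le\sqrt A\limsup\operatorname{osc}\Delta q.$$
By (11), the numbers $\sum_i\max_{\tau^i_t}\limsup\operatorname{osc}\xi$ satisfy Lemma B.1 with $b=0$ and $g=2nR\sqrt A/\alpha$. They all vanish, which proves (a). ∎

## C Proof of Theorem 3.3

The games $\mathcal G(0)$ and $\mathcal G(\nu)$ differ only in $b_0$. For $0<\nu\le1/2$, one sample contributes divergence at most $-\frac12\log(1-\nu^2)\le\nu^2$. Suppose that no output is correct in both games. Then a learner that succeeds with probability at least $2/3$ in both has output laws at total variation at least $1/3$. The chain rule and Pinsker's inequality give
$$N\ge\frac2{9\nu^2}.\tag{12}$$

**(a).** Take $\nu=2\exp(-T/(2C_1\alpha))$. For $T\ge C\alpha$ and $C$ large, we have $\nu\le\exp(-T/(4C_1\alpha))\le1/2$. By Lemma A.2, the greedified policy of $\mathcal G(\nu)$ plays $(+,+)$ in all rounds $t\ge T/2$. That of $\mathcal G(0)$ always plays $(\mathsf{safe},\mathsf{safe})$. Now apply (12).

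**(b).** Take $\nu=\exp(-T/(C_1\alpha^2))$. For $T\ge C\alpha^2$ and $C$ large, we have $\nu\le1/10$, and Lemma A.3 gives $\mathbb EG_T\le1/20$ in $\mathcal G(\nu)$.

View the final beliefs $x_T,y_T$ of that game as fixed functions of the public history. Let $E$ be the event that $\operatorname{sgn}x_T=X$ and $\operatorname{sgn}y_T=Y$, where $\operatorname{sgn}0:=1$. Under the high-entropy policy of $\mathcal G(\nu)$,
$$\Pr(E^c)\le\tfrac12\,\mathbb E\big[(1-|x_T|)+(1-|y_T|)\big]\le\tfrac12\,\mathbb EG_T\le\tfrac1{40}.$$
Under the high-entropy policy of $\mathcal G(0)$, the public history is independent of the bits, so $\Pr(E)=1/4$.

An accurate policy therefore gives $E$ probability at least $29/40$ in $\mathcal G(\nu)$ and at most $1/2$ in $\mathcal G(0)$. For any fixed policy, these two probabilities differ by at most $\nu/2$. So no policy is accurate in both games, and (12) applies.

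**(c).** There are at most $m=|\mathcal S||\mathcal A|+1$ unknown distributions. Sample each of them $M$ times and use the add-one estimate $\hat p_j=(M_j+1)/(M+|\mathcal S|)$, where $M_j$ counts outcome $j$. We recall its standard risk bound. Since $\mathbb E[1/(M_j+1)]\le1/((M+1)p_j)$ for $p_j>0$, Jensen's inequality gives
$$\mathbb E\,{\rm KL}(p\|\hat p)\le\log\sum_jp_j^2\,\mathbb E[1/\hat p_j]\le\log\frac{M+|\mathcal S|}{M+1}\le\frac{|\mathcal S|}M.$$
By Markov's inequality, with probability at least $2/3$ all these divergences are at most $\kappa=3m|\mathcal S|/M$.

Output the high-entropy policy of the estimated Dec-POMDP. For $M\ge144\,m|\mathcal S|\mu_2^{-1}\exp(\mu_2T)$, Lemma B.2 with $\delta=0$ gives $K_{T-1}\le1/8$. Running the output in the true Dec-POMDP only removes the nonnegative model terms from this divergence. By Pinsker's inequality, the output is accurate. The total number of samples is at most $mM$. ∎
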